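# The Degree of Adaptivity of Stochastic Maximization with Queries under Unknown Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial optimization with queries when the activation probabilities are unknown, apart from a common lower bound $p$. The strategy of Maehara and Yamaguchi applies to this setting but needs many rounds. The one-round near-optimal strategies for matchings need the probabilities. We ask how many rounds are necessary without them.

We show that $r$ rounds achieve a factor of $r/(r\kappa+1)-\epsilon$ on every domain with a uniform exchange map, where $1/\kappa$ is the factor of Maehara and Yamaguchi for linear or monotone submodular objectives. As $\kappa\to1$, the resulting factor $r/(r+1)$ is optimal, even with exponentially many queries. Adaptivity is also necessary for unweighted bipartite matching: for every fixed $p$, a $(1-\epsilon)$-approximation requires $\epsilon^{-\Theta(1)}$ rounds. If the probabilities may be chosen online and $p$ is small, the answer is $\Theta(1/\epsilon)$.

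## 1 Introduction

### 1.1 Background and Motivation

Let $\mathcal D\subseteq 2^E$ be a hereditary family on a finite set, and let $f\colon 2^E\to\mathbb R_{\ge0}$ be normalized, monotone and submodular. For $F\subseteq E$, put
$$\nu(F)=\max\{f(X): X\in\mathcal D,\ X\subseteq F\}.$$
Each element $e$ belongs to a hidden *active set* $A$ independently with probability $p_e$, and a query reveals whether it does. A strategy makes its queries in $r$ rounds, and $r$ is its *degree of adaptivity*. If $Q$ is the set of all queried elements, the *approximation factor* is $\mathbb E[\nu(A\cap Q)]/\mathbb E[\nu(A)]$.

Blum et al. [8] introduced this problem for matchings. Maehara and Yamaguchi [16] extended it to submodular objectives and general domains through the following notion. Let $X,Y\in\mathcal D$, and let $R$ contain each element of $Y\setminus X$ independently with probability $p$. An *$(\alpha,\beta)$-uniform exchange map* assigns to $R$ possibly random sets $S\subseteq R$ and $T\subseteq X\setminus Y$ such that $(X\cup S)\setminus T\in\mathcal D$ and
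$$\Pr(y\in S)\ge\alpha\quad(y\in Y\setminus X),\qquad \Pr(x\in T)\le\beta\quad(x\in X\setminus Y).$$
The domain *admits* such a map if every pair $X,Y$ has one. Define
$$\kappa=\frac{\max\{\alpha,\beta\}}{\alpha}\ \text{ for linear } f,\qquad \kappa=\frac{\alpha+\beta}{\alpha}\ \text{ for submodular } f .$$
With an exact optimization oracle, the strategy of [16] has factor $(1-\epsilon)/\kappa$. For weighted matchings this is $1-\epsilon$, in $p^{-O(1/\epsilon)}$ rounds.

For matchings, one round is now known to give $1-\epsilon$ [6], even with $O_\epsilon(1/\min_e p_e)$ queries per vertex [5, 9]. This might suggest that the rounds in [16] are an artifact. However, the one-round strategies simulate the distribution of $A$. The strategy of [16] never reads the probabilities, and a footnote there observes that $p_e\ge p$ is all that it needs. This leads to our question.

**Problem 1.1.** What degree of adaptivity is needed when the strategy knows only that $p_e\ge p$?

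We consider two versions.

- In the **fixed model**, the vector $(p_e)\in[p,1]^E$ is chosen in advance and hidden. This is the model of the footnote.
- In the **online model**, an adversary sees the past and the queries of the current round, and then assigns a probability in $[p,1]$ to each newly queried element. The elements never queried receive their probabilities at the end.

In both models, the factor of a strategy is its worst case over these choices.

### 1.2 Our Contribution

#### 1.2.1 First Attempt with a Single Round

A natural way to save rounds is to compute a good solution, delete it, repeat this many times, and query all these solutions together. For matchings, this gives $1/2-\epsilon$ [7, 8]. The loss has a specific source: the batch competes with every solution that avoids it, but an optimal solution may lie partly inside the batch and partly outside.

Now run $r$ batches, allowing each to reuse the elements already known to be active. Batch $t$ then misses only the part of the optimum first queried in round $t$. These parts are disjoint, so one of them is small.

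#### 1.2.2 Our Contribution: The Trade-off between Rounds and Approximation

Suppose that we have an $\eta$-approximation algorithm for maximizing $f$ over restrictions of $\mathcal D$.

**Algorithm 1 (Batched Query Strategy).** Set $Q_0=\emptyset$. For $t=1,\dots,r$:

1. Set $Q\leftarrow Q_{t-1}$.
2. For $j=1,\dots,M$, compute an $\eta$-approximate solution $Y_j\subseteq(A\cap Q_{t-1})\cup(E\setminus Q)$, and set $Q\leftarrow Q\cup Y_j$.
3. Set $Q_t\leftarrow Q$, and query $Q_t\setminus Q_{t-1}$.

**Theorem 1.1.** Suppose that $\mathcal D$ admits an $(\alpha,\beta)$-uniform exchange map. Let $\epsilon,\delta\in(0,1)$ and $M=\lceil4/(\alpha\epsilon)\rceil\lceil\log_2(r/\delta)\rceil$. In both models, Algorithm 1 satisfies
$$\nu(A\cap Q_r)\ge(1-\epsilon)\frac{r\eta}{r\kappa+\eta}\,\nu(A)$$
with probability at least $1-\delta$. The inequality also holds in expectation, with an additional factor of $1-\delta$.

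Thus $O(1/\epsilon)$ rounds recover the factor of [16], independently of $p$ and $\alpha$. By [16, Lemma 4.1], a $k$-exchange system has maps with $\beta/\alpha=k-1+1/h$ and $\alpha=p^h/h$ for every integer $h\ge1$. In particular, linear objectives on $2$-exchange systems, including weighted matchings, admit a $(1-\epsilon)$-approximation in $O(1/\epsilon)$ rounds.

The main work is to show that these rounds are needed. All our lower bounds allow randomized strategies with unlimited computation, and use $f(X)=|X|$. The first shows that the trade-off is exact as $\kappa\to1$.

**Theorem 1.2.** For every $r\ge1$, $\epsilon\in(0,1)$ and $p\le\epsilon^2/500$, there are $\alpha,c>0$ with the following property. For all large $n$, some domain whose feasible sets have size $O(n)$ admits an $(\alpha,(1+\epsilon)\alpha)$-uniform exchange map, but every $r$-round strategy with at most $e^{cn}$ queries has factor at most $r/(r+1)+\epsilon$ in the fixed model.

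The next two theorems concern matchings in simple bipartite graphs.

**Theorem 1.3.** Let $r\ge1$ and $p\in(0,1)$, and let $m$ be the least positive integer with $64r^2mp^m\le1$. For some $c=c(r,p)>0$, there are arbitrarily large $n$-vertex graphs on which every $r$-round strategy with at most $n^{1+c/(\log\log n)^r}$ queries has factor at most
$$1-\frac1{256r^3m^3}$$
in the fixed model. If $m=1$, the bound improves to $1-1/(22r^2)$.

**Theorem 1.4.** Let $r\ge1$ and $p\le1/(64r(r+1))$. For every $\Delta$, there is a graph, with $n$ vertices, on which every $r$-round strategy with at most $\Delta n$ queries has factor at most $1-1/(16r+18)$ in the online model.

For fixed $p$, we have $m=O(\log(2r))$. Table 1 summarizes the consequences.

| Probabilities | Lower bound | Upper bound |
|---|---|---|
| Known | $1$ | $1$ [6, 9] |
| Unknown, any constant $p$ | $\Omega(\epsilon^{-1/3}/\log(1/\epsilon))$ | $O(1/\epsilon)$ |
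| Unknown, $p\le\epsilon/3$ | $\Omega(\epsilon^{-1/2})$ | $O(1/\epsilon)$ |
| Online, $p\le\epsilon^2$ | $\Omega(1/\epsilon)$ | $O(1/\epsilon)$ |

*Table 1: Rounds needed for a $(1-\epsilon)$-approximate matching with $O_{\epsilon,p}(1)$ queries per vertex.*

We do not determine the exact exponent for matchings in the fixed model, nor the exact trade-off when $\kappa$ is bounded away from $1$.

### 1.3 Other Related Work

Adaptive strategies for matchings and packing programs appear in [2, 7, 8, 17]. Their numbers of rounds grow with $1/p$. Dughmi, Kalayci and Patel [10] study one-round strategies for general packing problems with known probabilities.

The closest predecessor of our lower bounds is the one-round barrier of $2/3$ for matchings, which holds when a small number of edges may be correlated; see the discussion in [9]. The factor $2/3$ is attained by Assadi and Bernstein [1]. We know of no earlier lower bound for several rounds in this query problem. Khalil and Konrad [14] prove an $\Omega(1/\epsilon)$ bound in a different model, where the graph is accessed through a maximal matching oracle.

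For $r$-pass semi-streaming matching, Assadi and Sundaresan [4] prove a conditional lower bound, and Liu et al. [15] unconditionally rule out factors above $1-3^{-r}$. In both, the loss decays exponentially in $r$. Our instances must also withstand the fact that every unwanted edge is active with probability at least $p$.

Lemma 4.3 adapts the Ruzsa–Szemerédi construction of Fischer et al. [11] and its developments in [12, 13]. Pointer chasing [18] and the nesting of instances at different scales [3] are established ideas in lower bounds on rounds.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The only fact about exchange maps that we need is the following.

**Lemma 2.1** ([16, Lemmas 3.1 and 3.5])**.** An $(\alpha,\beta)$-uniform exchange map between $X$ and $Y$ satisfies
$$\mathbb E\big[f((X\cup S)\setminus T)-f(X)\big]\ge\alpha\big(f(Y)-\kappa f(X)\big).$$

**Lemma 2.2.** If $L\le e^{n/(6d)}$, there are $L$ subsets of $[n]\times[d]$, each of size $n$, whose pairwise intersections have size at most $2n/d$.

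*Proof.* Take the graphs of $L$ random functions $[n]\to[d]$. By the Chernoff bound, a given pair fails with probability at most $e^{-n/(3d)}$. Apply the union bound. ∎

A *network* is a simple digraph on a set $V$ with designated sources and sinks. Its *bipartite graph* has vertices $v^+,v^-$ and an edge $v^+v^-$ for each $v\in V$, and an edge $u^+v^-$ for each arc $(u,v)$. It also has a pendant edge at $v^-$ for each source $v$, and one at $v^+$ for each sink $v$. We always give probability $1$ to the edges that do not represent arcs.

**Lemma 2.3.** The maximum matching size in this graph is $|V|$ plus the maximum number of vertex-disjoint source–sink paths.

*Proof.* The edges $v^+v^-$ form a matching. Its augmenting paths correspond to source–sink paths, and this correspondence preserves disjointness. ∎

In the fixed model, we generate $A$ from independent uniform variables $U_e\in[0,1]$, declaring $e$ active when $U_e\le p_e$. We choose $(p_e)$ at random and bound the average value of the strategy. Our lower bounds on $\nu(A)$ hold surely, so some fixed vector is then hard.

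## 3 Proof of Theorem 1.1

Let
$$v_t=\nu\big((A\cap Q_{t-1})\cup(E\setminus Q_t)\big).$$
This value is determined before the answers of round $t$. We first analyze one round.

**Lemma 3.1.** Conditioned on everything before the answers of round $t$, with probability at least $1-\delta/r$,
$$\kappa\,\nu(A\cap Q_t)\ge(1-\epsilon)\eta v_t .$$

*Proof.* Put $u=\eta v_t$, and assume $u>0$. Each $Y_j$ of this round satisfies $f(Y_j)\ge u$. The sets $Y_j\setminus Q_{t-1}$ are disjoint, so we may reveal them one at a time. Put
$$A_j=A\cap(Q_{t-1}\cup Y_1\cup\dots\cup Y_j),\qquad z_j=\nu(A_j).$$

Condition on the first $j-1$ revelations, and let $X\subseteq A_{j-1}$ attain $z_{j-1}$. Each element of $Y_j$ is either known to be active, or is independently active with probability at least $p$. By thinning, we obtain a set $R\subseteq A\cap(Y_j\setminus X)$ with exactly the distribution required by an exchange map. Lemma 2.1 gives
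$$\mathbb E[z_j-z_{j-1}]\ge\alpha\big(f(Y_j)-\kappa z_{j-1}\big).$$
Heredity and subadditivity give $0\le z_j-z_{j-1}\le f(Y_j)$. Therefore
$$g_j:=\min\Big\{1,\frac{z_j-z_{j-1}}u\Big\}\ge\frac{z_j-z_{j-1}}{f(Y_j)},$$
and $g_j$ has conditional expectation at least $\alpha\epsilon$ as long as $\kappa z_{j-1}<(1-\epsilon)u$.

Let $\tau$ be the first index with $\kappa z_\tau\ge(1-\epsilon)u$, or $\infty$ if there is none. Since $\kappa\ge1$, the terms $g_j$ with $j<\tau$ sum to at most $1$, and $g_\tau\le1$. Hence, for $M_0=\lceil4/(\alpha\epsilon)\rceil$,
$$\alpha\epsilon\,\mathbb E[\min\{\tau,M_0\}]\le2,$$
which implies $\Pr(\tau>M_0)\le1/2$. The same argument applies to each later block of $M_0$ indices, conditioned on the earlier blocks. Thus $\Pr(\tau>M)\le\delta/r$. ∎

*Proof of Theorem 1.1.* Let $Z\subseteq A$ attain $\nu(A)$. Put $N_t=Q_t\setminus Q_{t-1}$ for $t\le r$, and $N_{r+1}=E\setminus Q_r$. These sets partition $E$, so submodularity gives
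$$\sum_{t=1}^{r+1}\big(f(Z)-f(Z\setminus N_t)\big)\le f(Z).$$
We have $f(Z\setminus N_t)\le v_t$ for $t\le r$, and $f(Z\setminus N_{r+1})\le\nu(A\cap Q_r)$. Consequently,
$$r\,\nu(A)\le\sum_{t=1}^r v_t+\nu(A\cap Q_r).\tag{3.1}$$
By Lemma 3.1, with probability at least $1-\delta$, every $v_t$ is at most $\kappa\nu(A\cap Q_r)/((1-\epsilon)\eta)$. This proves the first assertion. The lemma also gives
$$\kappa\,\mathbb E[\nu(A\cap Q_r)]\ge(1-\delta)(1-\epsilon)\eta\,\mathbb E[v_t].$$
Taking expectations in (3.1) proves the second. ∎

## 4 Examples Requiring Many Rounds

### 4.1 Packing Constraints

We prove Theorem 1.2. The hidden solution will have $r+1$ parts of equal size, and each part reveals where the next one lies.

Put $d=\lceil20/\epsilon\rceil$, $\lambda=1/d$ and $L=\lfloor e^{\lambda^2n/r}\rfloor$. Note that $p\le\lambda^2$. Let $C_1,\dots,C_L\subseteq[n]\times[d]$ be given by Lemma 2.2.

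The ground set is a disjoint union of *pools* $P_w$, indexed by the strings $w$ over $[L]$ of length at most $r$.

- If $|w|<r$, then $P_w$ is a copy of $[n]\times[d]$, and $B_{wi}\subseteq P_w$ is the copy of $C_i$.
- If $|w|=r$, then $P_w$ has $n$ elements.

For $\ell\in[L]^r$, let $\ell_t$ be its prefix of length $t$, and put
$$Y_\ell=P_\ell\cup\bigcup_{t=1}^rB_{\ell_t},\qquad F_\ell=P_\ell\cup\bigcup_{t=1}^r(P_{\ell_{t-1}}\setminus B_{\ell_t}).$$
Let $a_\ell$ be the linear function with weight $\lambda$ on $F_\ell$ and weight $1$ elsewhere. Define
$$\Phi(Z)=\sum_\ell e^{\lambda a_\ell(Z)},\qquad \Phi_0=L^re^{\lambda(r+3\lambda)n},\qquad \mathcal D=\{Z:\Phi(Z)\le\Phi_0\}.$$

For all $\ell,\ell'$, we have $|Y_{\ell'}\cap F_\ell|\ge(1-2\lambda)n$. If $\ell'=\ell$, use $P_\ell$. Otherwise, use $B_{\ell'_t}$ at the first position $t$ where the strings differ. It follows that $a_\ell(Y_{\ell'})\le(r+3\lambda)n$, so every $Y_{\ell'}$ is feasible. Conversely, every $Z\in\mathcal D$ satisfies
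$$a_\ell(Z)\le(r+3\lambda)n+\frac{r\log L}{\lambda}\le(r+4\lambda)n.\tag{4.1}$$
In particular, $|Z|=O(n)$.

**Lemma 4.1.** Let $h=\lceil\log(2/\lambda)/(\lambda^3p)\rceil$ and $\alpha=(1-\lambda)p^h$. The domain $\mathcal D$ admits an $(\alpha,(1+5\lambda)\alpha)$-uniform exchange map.

*Proof.* Fix $X,Y\in\mathcal D$, and put $I=Y\setminus X$ and $O=X\setminus Y$.

Suppose first that $|I|\le h$. When $R=I$, return $(S,T)=(I,O)$ with probability $p^{h-|I|}$. In all other cases, return $(\emptyset,\emptyset)$. Every element is exchanged with probability $p^h$.

Now suppose that $|I|>h$. Put $\theta=(1+2\lambda)p$. Let $T'$ contain each element of $O$ independently with probability $\theta/(1-\lambda)$, and let $Z=(X\cup R)\setminus T'$. For $0\le u\le\lambda$, we have $e^u-1\le(1+\lambda)u$ and $1-e^{-u}\ge(1-\lambda)u$. By independence,
$$
\begin{aligned}
\mathbb E\big[e^{\lambda a_\ell(Z)}\big]
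&\le\exp\big(\lambda a_\ell(X)+\lambda(1+\lambda)p\,a_\ell(I)-\lambda\theta a_\ell(O)\big)\\
&=\exp\big(\lambda(1-\theta)a_\ell(X)+\lambda\theta a_\ell(Y)-\lambda^2p\,a_\ell(I)\big).
\end{aligned}
$$
Since $a_\ell(I)\ge\lambda|I|$, convexity of the exponential gives $\mathbb E[\Phi(Z)]\le\Phi_0e^{-\lambda^3p|I|}$. Conditioning on $y\in R$ multiplies this expectation by at most $e^\lambda\le2$. By Markov's inequality,
$$\Pr(Z\notin\mathcal D\mid y\in R)\le\lambda.$$

If $Z\in\mathcal D$, return $(R,T')$ with probability $p^{h-1}$. In all other cases, return $(\emptyset,\emptyset)$. Then $\Pr(y\in S)\ge\alpha$ and
$$\Pr(x\in T)\le\frac{1+2\lambda}{1-\lambda}\,p^h\le(1+5\lambda)\alpha.\qquad∎$$

Choose $\ell$ uniformly at random. Set $p_e=1$ on $Y_\ell$ and $p_e=p$ elsewhere.

**Lemma 4.2.** An $r$-round strategy with at most $q$ queries meets $P_\ell$ with probability at most $rq/L$.

*Proof.* Fix the strategy's random bits and the variables $U_e$. Let $E_w$ be the union of the pools whose indices have prefix $w$. Let $\mathcal G_t$ be the event that no query of rounds $1,\dots,t$ lies in $E_{\ell_t}$. The event $\mathcal G_0$ always holds.

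Given $\ell_{t-1}$, consider the run in which only $B_{\ell_1},\dots,B_{\ell_{t-1}}$ have probability $1$. Its probabilities agree with the true ones outside $E_{\ell_{t-1}}$. On $\mathcal G_{t-1}$, the two runs therefore make the same queries in rounds $1,\dots,t$. The queries of this reference run do not depend on the $t$-th letter of $\ell$, and they meet at most $q$ of the $L$ disjoint sets $E_{\ell_{t-1}i}$. Thus $\Pr(\mathcal G_{t-1}\setminus\mathcal G_t)\le q/L$. Sum over $t$. ∎

*Proof of Theorem 1.2.* We always have $\nu(A)\ge(r+1)n$. By (4.1),
$$\nu(A\cap Q)\le(r+4\lambda)n+|A\cap(F_\ell\setminus P_\ell)|+|Q\cap P_\ell|.$$
The second term has expectation at most $prdn\le r\lambda n$. Take $c=\lambda^2/(2r)$. For large $n$, a strategy with $q\le e^{cn}$ has $rq/L\le\lambda$, so the third term has expectation at most $\lambda n$. The factor is therefore at most
$$\frac{r+(r+5)\lambda}{r+1}\le\frac r{r+1}+\epsilon.$$
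Lemma 4.1 supplies the exchange map. ∎

### 4.2 Matching with Fixed Probabilities

We prove Theorem 1.3. A path in our network must choose one of many directions at each level. Incorrect choices are possible, but they all lead to a small set of sinks. The following lemma provides this mechanism.

**Lemma 4.3.** For all integers $K\ge2$ and $L\ge16$, there is a set $G$ with $|G|\ge L$ and $\log|G|=O_K(\log L\log\log L)$, together with maps $c_i\colon G\to[K]$, permutations $\pi_i$ of $G$, and sets $F_i\subseteq G$ for $i\in[L]$, such that:

1. $|F_i|=2|G|/K$;
2. if $i\ne i'$ and $c_i(x)=c_{i'}(x)$, then $\pi_i(x)\in F_{i'}$;
3. if $i\ne i'$, then $\pi_i(x)\ne\pi_{i'}(x)$ for all $x$.

*Proof.* Put $\mu=\lceil12K\log L\rceil$. Lemma 2.2 gives sets $C_i\subseteq[\mu]\times[2K]$ of size $\mu$, with pairwise intersections of size at most $\mu/K$. Let $G$ consist of the vectors over $\mathbb Z_{K\mu}$ indexed by $\{0\}\cup([\mu]\times[2K])$. Define
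$$\sigma_i(x)=x_0+\sum_{u\in C_i}x_u\in\{0,\dots,K\mu-1\},\qquad c_i(x)=1+\lfloor\sigma_i(x)/\mu\rfloor,$$
$$\pi_i(x)=x+c_i(x)\big(\mathbf 1_{C_i}-\mu\mathbf 1_{\{0\}}\big),\qquad F_i=\{x:c_i(x)\in\{1,K\}\}.$$
The map $\pi_i$ preserves $\sigma_i$, and hence $c_i$, so it is a permutation. Property 1 holds because $\sigma_i$ is uniformly distributed. Property 3 holds because $\pi_i(x)-x$ has support $C_i$ outside coordinate $0$.

For Property 2, suppose that $c_i(x)=c_{i'}(x)=a$. Then, modulo $K\mu$,
$$\sigma_{i'}(\pi_i(x))\equiv(\sigma_{i'}(x)-a\mu)+a|C_i\cap C_{i'}|.$$
The right side lies in $[-\mu,\mu-1]$, so $\pi_i(x)\in F_{i'}$. ∎

**The network.** Put $K=8rm$. For $t\in[r]$, let $G_t$ be given by Lemma 4.3 with $L=L_t$, to be chosen later. We use the same symbols $c_i,\pi_i,F_i$ at every level. Let $G_0$ be a single point, with $L_0=1$, $c_1=1$ and $\pi_1$ the identity. Put
$$H_t=G_t^m,\qquad W=H_0\times\dots\times H_r .$$
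A *state* is an element $x=(x_{t,j})\in W$. Its prefix in $H_{\le t}=H_0\times\dots\times H_t$ is denoted by $x_{\le t}$. We also write $H_{>t}=H_{t+1}\times\dots\times H_r$.

Let $K_0=K_{r+1}=1$ and $K_t=K$ for $t\in[r]$. The vertex set $V$ is the disjoint union of the layers
$$V_t=W\times[K_t]\quad(0\le t\le r+1),$$
$$V_{t,j}=W\times[K_t]\times[K_{t+1}]\quad(0\le t\le r,\ 1\le j<m).$$
The sources form $V_0$, and the sinks form $V_{r+1}$.

There is one arc for each *level* $t\in\{0,\dots,r\}$, *step* $j\in[m]$, *direction* $i\in[L_t]$, *guess* $b\in[K_{t+1}]$ and state $x$. Let $x'$ be obtained from $x$ by applying $\pi_i$ to $x_{t,j}$. The arc is
$$\big(x,\,c_i(x_{t,j}),\,b\big)\in V_{t,j-1}\ \longrightarrow\ \big(x',\,c_i(x_{t,j+1}),\,b\big)\in V_{t,j},$$
with two modifications. For $j=1$, its tail is $(x,c_i(x_{t,1}))\in V_t$. For $j=m$, its head is $(x',b)\in V_{t+1}$. Thus a path chooses its guess at the first step of a level and keeps it throughout that level. By Property 3, there are no parallel arcs.

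The *label* of this arc is $(y,i)$, where $y\in H_{\le t}$ is obtained from $x'_{\le t}$ by also applying $\pi_i$ to the coordinates $(t,j+1),\dots,(t,m)$. If a path crosses a level in a single direction, its $m$ arcs have the same label, and $y$ is its prefix at the end of that level.

**The probabilities.** For each $t<r$, $y\in H_{\le t}$ and $i\in[L_t]$, choose an independent uniform *pointer* $J(y,i)\in[L_{t+1}]$. An arc of level $t<r$ with label $(y,i)$, state $x$ and guess $b$ is *planted* if
$$b=c_{J(y,i)}(x_{t+1,1}).$$
All arcs of level $r$ are planted. Planted arcs have probability $1$, and all other arcs have probability $p$.

Define the *true directions* by
$$\iota_0(x)=1,\qquad \iota_{t+1}(x)=J(x_{\le t},\iota_t(x)).$$
The direction $\iota_t(x)$ depends only on $x_{\le t-1}$. In particular, arcs of level $t$ or higher do not change it.

From each source, follow the true direction at every level, using the guess that makes the arcs planted. This is always possible. Indeed, the path enters $V_t$ with second component $c_{\iota_t}(x_{t,1})$, which is exactly what the true direction requires. We call it the *canonical path* of its source. Each step of these paths permutes $W$, so the $|W|$ canonical paths are vertex-disjoint. Hence
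$$\nu(A)=|V|+|W|.\tag{4.2}$$

**Lemma 4.4.** The expected maximum number of vertex-disjoint active source–sink paths that are not canonical is at most $3|W|/8$.

*Proof.* Fix the pointers. Call a sink with state $z$ *flagged* if $z_{t,j}\in F_{\iota_t(z)}$ for some $t\in[r]$ and $j\in[m]$. By Property 1, at most $2rm|W|/K=|W|/4$ sinks are flagged.

Consider a noncanonical path, and let $t$ be the level at which it first leaves the canonical path of its source.

Suppose that it uses a direction other than $\iota_t$ at this level. Let the first such arc have step $j$, direction $i$ and state $x$. The second component of its tail is $c_{\iota_t}(x_{t,j})$. For $j=1$, this holds because the path has been canonical so far. For $j>1$, it holds because the preceding arc had the true direction. Hence $c_i(x_{t,j})=c_{\iota_t}(x_{t,j})$, and Property 2 gives $x'_{t,j}\in F_{\iota_t}$. Neither this coordinate nor $\iota_t$ changes later, so the path ends at a flagged sink.

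Otherwise, the path crosses level $t<r$ in the true direction but with an incorrect guess. These $m$ arcs are all unplanted, and they are determined by the source, the level and the guess. There are at most $rK|W|$ such triples. For each of them, the $m$ arcs are all active with probability $p^m$. The expected number of active triples is therefore at most
$$rKp^m|W|=8r^2mp^m|W|\le|W|/8 .$$
Disjoint paths have distinct sources and distinct sinks, so the two bounds add up to the claim. ∎

**Lemma 4.5.** For an $r$-round strategy with at most $q$ queries, the expected number of completely queried canonical paths is at most $\sum_{t=1}^r q|H_{>t}|/L_t$.

*Proof.* Call $y\in H_{\le t}$ *hit* if an arc with label $(y,\iota_t(y))$ is queried in rounds $1,\dots,t$. The unique prefix at level $0$ is not hit. If the last arc of a canonical path is queried, then the state of its sink is hit. This state then has a prefix $y$, at some level $t\ge1$, that is hit while its parent $y_{\le t-1}$ is not. Each such prefix accounts for $|H_{>t}|$ states. It suffices to show that the expected number of such prefixes at level $t$ is at most $q/L_t$.

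Fix $u\in H_{\le t-1}$. Condition on the strategy's random bits, the variables $U_e$, and all pointers except $J^*=J(u,\iota_{t-1}(u))$. The index of this pointer is determined by pointers of lower levels, so $J^*$ remains uniform on $[L_t]$.

The value of $J^*$ affects only arcs with label $(u,\iota_{t-1}(u))$. The run is therefore the same for all values of $J^*$ until such an arc is answered. Consequently, whether $u$ is hit does not depend on $J^*$. If $u$ is not hit, neither do the queries of rounds $1,\dots,t$.

In that case, let $q_u$ count the queries of these rounds to arcs of level $t$ whose labels extend $u$. Each has the true direction $J^*$ with probability $1/L_t$. Thus at most $q_u/L_t$ children of $u$ are hit in expectation. Taking expectations and summing over $u$ gives $q/L_t$. ∎

*Proof of Theorem 1.3.* Write $|V|+|W|=s|W|$. The integer $s$ depends only on $r$ and $m$, and
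$$s\le rK+3+(r+1)(m-1)K^2\le128r^3m^3.$$
If $m=1$, then $s=8r^2+3\le11r^2$. The bipartite graph has $n=2s|W|$ vertices.

For a large integer $\Delta$, define
$$L_t=16rs\Delta|H_{>t}|$$
successively for $t=r,\dots,1$. If $q\le\Delta n$, the bound in Lemma 4.5 is at most $|W|/8$. Together with Lemmas 2.3 and 4.4, this gives
$$\mathbb E[\nu(A\cap Q)]\le|V|+|W|/2.$$
By (4.2), the factor is at most $1-1/(2s)$.

Finally, Lemma 4.3 gives $\log L_{t-1}=O(\log L_t\log\log L_t)$ for $2\le t\le r$. Hence $\log n=O(\log\Delta\,(\log\log\Delta)^r)$, with constants depending on $r$ and $p$. Since $n\ge\Delta$, we obtain $\Delta\ge n^{c/(\log\log n)^r}$. ∎

### 4.3 Matching with Online Probabilities

We prove Theorem 1.4. In Section 4.2, the levels have decreasing scales so that the pointers cannot be learned by sampling. An online adversary does not need this protection. All levels can then share one layer, which saves a factor of $r$.

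**The network.** Put $K=8(r+1)$. Take the complete $L$-ary tree of depth $r$, and let $\Omega$ be the set of colorings of its nodes by $\mathbb Z_K$. For a node $w$ and $x\in\Omega$, let $\tau_w(x)$ be the color of $w$ minus the color of its parent, where the parent of the root is taken to have color $0$. Call $w$ *marked* in $x$ if $\tau_w(x)=0$.

The vertices are the pairs $(x,a)\in\Omega\times(\mathbb Z_K\setminus\{0\})$, together with one sink for each coloring. Thus $|V|=K|\Omega|$. The sources are the pairs in which the root is marked. Whenever $w$ is marked in $x$, the following arcs of *type* $w$ leave $(x,a)$.

- If $w$ is internal, there is an arc to $(x+z\mathbf 1_{\{w\}},a)$ for each nonzero $z\in\mathbb Z_K$.
- If $w$ is a leaf, there is an arc to the sink $x+a\mathbf 1_{\{w\}}$.

Each type has at most $K|\Omega|$ arcs. The bipartite graph has $n\le(2K+2)|\Omega|$ vertices. Put $q=\Delta n$, and choose $L$ so large that $rq/L\le|\Omega|/16$.

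**The adversary.** Let $w_0$ be the root. On seeing the queries of round $t$, the adversary chooses a child $w_t$ of $w_{t-1}$ whose type has received the fewest queries in rounds $1,\dots,t$. Call the arcs of type $w_t$ queried in these rounds *early*. There are at most $rq/L\le|\Omega|/16$ early arcs in total.

An arc of type $w_t$, for $t<r$, is *planted* if $w_{t+1}$ is marked at its head. All arcs of type $w_r$ are planted. The adversary gives probability $1$ to the planted arcs that are not early, and probability $p$ to all other arcs. This rule can be implemented online. An arc of type $w_t$ that is queried but not early is queried after round $t$, when $w_{t+1}$ has already been chosen.

*Proof of Theorem 1.4.* We first bound $\nu(A)$ from below. Consider a source $(x,a)$ for which all $d_t=\tau_{w_t}(x)$, $t\in[r]$, are nonzero. The number of these sources is
$$(1-1/K)^{r+1}|\Omega|\ge7|\Omega|/8.$$
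Add $d_1$ to the color of $w_0$, then add $d_2$ to the color of $w_1$, and so on. Finish with the arc of type $w_r$. All these arcs are planted. After $t\le r$ steps,
$$(\tau_{w_0},\dots,\tau_{w_r})=(d_1,\dots,d_t,0,d_{t+1},\dots,d_r),$$
and at the sink this vector is $(d_1,\dots,d_r,a)$. Every vertex of the path thus determines the preceding moves, and hence the source. The paths are therefore vertex-disjoint. At most $|\Omega|/16$ of them contain an early arc, so
$$\nu(A)\ge(K+13/16)|\Omega|.$$

We next bound the value of the strategy. Let $\Omega'$ consist of the colorings in which some $w_t$ is marked. Then $|\Omega'|\le(r+1)|\Omega|/K=|\Omega|/8$, and every source has its coloring in $\Omega'$.

An arc whose type is not one of $w_0,\dots,w_r$ changes none of the values $\tau_{w_t}$. A planted arc of type $w_t$ with $t<r$ ends in $\Omega'$. Every queried arc of type $w_r$ is early. Hence each source–sink path in $A\cap Q$ does at least one of the following:

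1. it ends at a sink in $\Omega'$;
2. it uses an early arc;
3. it uses an active arc of some type $w_t$, $t<r$, that is neither early nor planted.

The state of an arc in the third case is drawn with probability $p$ after $w_t$ and $w_{t+1}$ have been fixed. The expected number of these active arcs is at most $prK|\Omega|\le|\Omega|/8$. By Lemma 2.3,
$$\mathbb E[\nu(A\cap Q)]\le\Big(K+\frac18+\frac1{16}+\frac18\Big)|\Omega|=(K+5/16)|\Omega|.$$
The factor is therefore at most $1-1/(2K+2)=1-1/(16r+18)$. ∎

## References

1. S. Assadi and A. Bernstein. Towards a unified theory of sparsification for matching problems. SOSA 2019.
2. S. Assadi, S. Khanna, and Y. Li. The stochastic matching problem with (very) few queries. EC 2016.
3. S. Assadi, C. Konrad, K. K. Naidu, and J. Sundaresan. $O(\log\log n)$ passes is optimal for semi-streaming maximal independent set. STOC 2024.
4. S. Assadi and J. Sundaresan. Hidden permutations to the rescue: Multi-pass semi-streaming lower bounds for approximate matchings. arXiv:2310.05728.
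5. S. Behnezhad. Stochastic matching with polynomial degree. arXiv:2611.03367.
6. S. Behnezhad and M. Derakhshan. Stochastic weighted matching: $(1-\epsilon)$ approximation. FOCS 2020.
7. S. Behnezhad and N. Reyhani. Almost optimal stochastic weighted matching with few queries. EC 2018.
8. A. Blum, J. P. Dickerson, N. Haghtalab, A. D. Procaccia, T. Sandholm, and A. Sharma. Ignorance is almost bliss: Near-optimal stochastic matching with few queries. EC 2015.
9. M. Derakhshan, A. Ghasemi, and T. Yu. Settling the query complexity of weighted stochastic matching. arXiv:2612.26918.
10. S. Dughmi, Y. H. Kalayci, and N. Patel. On sparsification of stochastic packing problems. arXiv:2211.07829.
11. E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. STOC 2002.
12. A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. SODA 2012.
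13. M. Kapralov. Better bounds for matchings in the streaming model. SODA 2013.
14. L. K. binti Khalil and C. Konrad. Constructing large matchings via query access to a maximal matching oracle. arXiv:2009.13409.
15. Y. P. Liu, K. Naidu, H.-A. Nguyen, and J. Sundaresan. An unconditional space-approximation lower bound for semi-streaming matching. arXiv:2610.36577.
16. T. Maehara and Y. Yamaguchi. Stochastic monotone submodular maximization with queries. arXiv:1907.04083.
17. T. Maehara and Y. Yamaguchi. Stochastic packing integer programs with few queries. arXiv:1707.04020.
18. N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 22(1), 1993.
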